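\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumptions}
\numberwithin{equation}{section}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bV}{\mathbb{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ff}{\mathrm{f}}

\title{Antithetic Stochastic Gradient Estimation\\ with Sharp Dependence on the Noise and the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

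\begin{abstract}
Stochastic gradient algorithms are used to compute expectations of diffusions whose drift is an average over a large data set. Majka, Sabate-Vidales and Szpruch showed that, for smooth and strongly convex models, an antithetic estimator reaches root mean square error $\varepsilon$ at cost of order $\varepsilon^{-2}$. In this paper we remove convexity and all smoothness beyond Lipschitz continuity, and we identify the coefficient of $\varepsilon^{-2}$. Consider a diffusion in $\bR^d$ at a fixed time, with diffusion coefficient $\beta>0$ and gradient noise of size $\sigma$, and a $1$-Lipschitz observable with variance at most $v\ge 2\beta^2$. We construct a multi-level estimator of cost $(\sigma^2+v+(v^2\beta^2d)^{1/3})\,\varepsilon^{-2}$, up to a logarithmic factor that stays bounded as $\varepsilon\to0$, and we prove that no algorithm can improve any of the three terms. For contractive drifts the upper bound extends to long times and to the invariant measure.
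\end{abstract}

\section{Introduction}

Many problems in Bayesian inference and machine learning lead to a stochastic differential equation (SDE) in $\bR^d$ of the form
\begin{equation}\label{eq:sde}
dY_r=a(Y_r)\,dr+\beta\,dW_r,\qquad Y_0\sim\pi_0,\qquad a(x)=\bE[b(x,\xi)],
\end{equation}
where $W$ is a Brownian motion independent of $Y_0$, and only the random approximation $b(x,\xi)$ of the drift is cheap to evaluate. For a data set with losses $U_1,\dots,U_m$ one takes $\xi$ uniform on $\{1,\dots,m\}$ and $b(x,i)=-\nabla U_i(x)$. We write $\pi_t$ for the law of $Y_t$.

Majka, Sabate-Vidales and Szpruch \cite[Theorem 2.2]{MSS} proved that their Multi-index Antithetic Stochastic Gradient Algorithm (MASGA) approximates $(f,\pi_t):=\int f\,d\pi_t$ with accuracy $\varepsilon$ at cost of order $\varepsilon^{-2}$. They assume that the losses are strongly convex and have bounded second and third derivatives. Their theorem is stated for Lipschitz $f$, but its proof also uses a bound on the Hessian of $f$. It does not identify how the cost depends on the dimension.

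In the present paper we obtain the cost $\varepsilon^{-2}$ when $b$ and $f$ are only Lipschitz, with no convexity and no gradient structure. We also determine, up to logarithms, the best possible coefficient of $\varepsilon^{-2}$. For a deterministic initial point and $\varepsilon\le\beta$, our upper bound reads
\begin{equation}\label{eq:point}
C\log^4(2d)\,\big(\sigma^2+\beta^2d^{1/3}\big)\,\varepsilon^{-2},
\end{equation}
where $\sigma$ measures the gradient noise, and $C$ depends only on $t$ and on the Lipschitz constant.

\paragraph{Mean-square error analysis.} We write $\|Z\|_p=(\bE|Z|^p)^{1/p}$, and $\bV$ for the variance. As in \cite{MSS}, the accuracy of an estimator $\cA(f)$ is its root mean square error
\[
\operatorname{MSE}(\cA(f)):=\|\cA(f)-(f,\pi_t)\|_2 .
\]
Its cost is the number of evaluations of $b$ and $f$. In our algorithm each evaluation is accompanied by $O(d)$ arithmetic operations and at most one draw from $\pi_0$.

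\paragraph{Motivational example.} The following informal computation shows what has to be proved. Take $\beta=t=1$, $Y_0=0$ and $a(x)=-x$. Then $\bV[f(Y_1)]\le1$ for every $1$-Lipschitz $f$, so $\varepsilon^{-2}$ exact samples would suffice in any dimension. A scheme that evaluates the drift at one random time in each step of length $h$ makes a centred error of size $h\sqrt{dh}$ per step, and hence a total error of size $\sqrt d\,h$. The usual multi-level analysis bounds the level variances by the square of this strong error. That bound is useless until $h\approx d^{-1/2}$ and leads to the cost $\sqrt d\,\varepsilon^{-2}$. However, a scalar function sees only a small part of the error vector. For $f(x)=|x|$ it sees a part of size $h+\sqrt d\,h^{3/2}$, which is small as soon as $h\ll d^{-1/3}$. We prove a gain of this kind for all Lipschitz $a$ and $f$.

The gradient noise causes a second difficulty. Antithetic estimators rely on the difference $f(x)-\frac12(f(x+z)+f(x-z))$ being of order $|z|^2$, and on the same property of the drift. For Lipschitz functions it can be of order $|z|$. We recover a gain from the smoothing effect of the Brownian motion.

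\section{Main result}\label{sec:main}

We use an Antithetic Multi-level Monte Carlo (AMLMC) estimator
\begin{equation}\label{eq:est}
\cA(f)=\sum_{\ell=0}^{\ell_*}\frac1{N_\ell}\sum_{i=1}^{N_\ell}\Delta_\ell^{(i)},
\end{equation}
where the $\Delta^{(i)}_\ell$ are independent copies of variables $\Delta_\ell$ defined in Section \ref{sec:setting}. As in \cite{MSS}, for $\ell\ge1$ the variable $\Delta_\ell$ compares a fine chain with two coarse chains, each of which receives half of the fine chain's data. The estimator differs from MASGA in three ways. It has one index instead of two, it evaluates the drift at random times, and the last part of each path is split into independent branches.

\begin{assumption}\label{as:main}
Let $\beta>0$. There are constants $L\ge1$, $\sigma\ge0$ and $v\ge\beta^2$ such that
\begin{enumerate}[i)]
\item $\|b(x,\xi)-b(y,\xi)\|_4\le L|x-y|$ for all $x,y\in\bR^d$;
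\item $\|b(Y_r,\xi)-a(Y_r)\|_4\le\sigma$ for all $r\le t$, with $\xi$ independent of $Y$, and $\|a(Y_0)\|_4\le\sigma+\beta\sqrt d$;
\item $f:\bR^d\to\bR$ is $1$-Lipschitz and has variance at most $v$ under $\pi_t$.
\end{enumerate}
\end{assumption}

For finite $t$, condition i) and finite fourth moments of $Y_0$ and $b(0,\xi)$ ensure that some $\sigma$ and $v$ exist. In particular, the models of \cite[Assumptions 2.1]{MSS} are covered. We put
\[
\cR:=\sigma^2+v+(v^2\beta^2d)^{1/3}.
\]

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:main} hold and let $0<\varepsilon\le\sqrt v$. The parameters of \eqref{eq:est} can be chosen so that $\operatorname{MSE}(\cA(f))\le\varepsilon$ and the following bounds hold.
\begin{enumerate}[i)]
\item If $t<\infty$, then, with $C$ depending only on $L$ and $t$,
\[
\operatorname{cost}(\cA(f))\le C\log^4\Big(2d+\frac{v}{\max\{\beta,\varepsilon\}^2}\Big)\,\cR\,\varepsilon^{-2}.
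\]
If moreover $\sigma^2\ge\beta^2\sqrt d$, the cost is at most $C'\sigma^2\varepsilon^{-2}$, where $C'$ depends only on $L$, $t$ and $v/\beta^2$.
\item Suppose that $\langle x-y,a(x)-a(y)\rangle\le-K|x-y|^2$ for some $K>0$ and all $x,y$. Let $t\in[1,\infty]$, where $\pi_\infty$ is the invariant measure. Then, with $C$ depending only on $L$ and $K$,
\[
\operatorname{cost}(\cA(f))\le C\log^5\Big(2d+\frac{\sigma^2+v}{\beta^2}\Big)\,\cR\,\varepsilon^{-2}.
\]
\end{enumerate}
\end{theorem}

If $Y_0$ is deterministic, then $\bV[f(Y_t)]\le\beta^2te^{2Lt}$ by the martingale representation \eqref{eq:mart} below. Taking $v$ of order $\beta^2$ gives \eqref{eq:point}.

For the lower bound we allow any randomised algorithm that knows $\pi_0$ and all the parameters, and that evaluates $b(x,i)$ and $f(x)$ at adaptively chosen points $x$ and data indices $i$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $L=t=1$, $d\ge1$, $\beta>0$, $\sigma\ge0$ and $v\ge2\beta^2$. For every algorithm that makes at most $N\ge1$ evaluations, there is a problem satisfying Assumptions \ref{as:main} on which
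\[
\operatorname{MSE}^2\ge c\min\{v,\cR/N\}.
\]
\end{theorem}

Thus for $\varepsilon^2<cv$ the minimal cost is $\cR\varepsilon^{-2}$, up to the logarithmic factor in Theorem \ref{thm:main} i). If $v$ is of order $\beta^2$ and $\sigma^2\ge\beta^2\sqrt d$, it is $\sigma^2\varepsilon^{-2}$ up to a constant. In the Bayesian scaling $\beta=m^{-1/2}$ of \cite{MSS}, the last condition reads $m\sigma^2\ge\sqrt d$.

\paragraph{Further extensions.} The first bound of Theorem \ref{thm:main} also covers $\beta=0$. Indeed, adding a Brownian term with coefficient $c\varepsilon/\sqrt d$, for a small $c=c(L,t)$, moves $Y_r$ by at most $\varepsilon/2$ in $L^4$ for $r\le t$.

Our optimality statement concerns the whole class in Assumptions \ref{as:main} at a finite time. The examples that force the third term of $\cR$ have a non-gradient drift and, for small $\varepsilon$, a random initial point. We do not know whether the term $\beta^2d^{1/3}\varepsilon^{-2}$ is necessary for a deterministic start when $\varepsilon\ll\beta$. We make no optimality claim for the logarithms or for part ii).

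\paragraph{Literature review.} Multi-level methods are surveyed in \cite{Giles}, and the antithetic approach for SDEs is due to \cite{GS}. For stochastic gradients, \cite{GMSVZ} obtained the cost $\varepsilon^{-2}|\log\varepsilon|^3$ for invariant measures, and \cite{MSS} introduced the antithetic splitting of the data that we use. The cost of stochastic gradient Langevin dynamics itself is studied in \cite{MNSWZ}.

For Gibbs measures one need not simulate \eqref{eq:sde}, and a better dependence on $d$ is then possible. The unbiased kinetic estimator of \cite{CLPW} has cost $d^{1/4}\varepsilon^{-2}$ for strongly convex potentials with a strongly Lipschitz Hessian, and has versions with inexact gradients. High-accuracy sampling from light-tailed stochastic gradients is established in \cite{CCDR}. With exact gradients, a number of queries subpolynomial in $d$ suffices to sample \cite{OpenAI,Guo}. These results do not apply to $\pi_t$ at a finite time or to non-gradient drifts.

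Our chains use the randomised midpoint rule of \cite{KW,SL}; see \cite{XR} for noisy gradients. The idea that its centred error can be hidden in the Gaussian noise appears in \cite{KN,SN}, following \cite{Zhai}. In the overdamped, strongly log-concave case, \cite{SN} needs about $d^{2/3}\varepsilon^{-2/3}$ steps for one sample of Wasserstein accuracy $\varepsilon$. The dimension dependence of midpoint samplers is analysed in \cite{CCLZ}, where the step size $d^{-1/3}$ already appears (see Proposition 6.1 there). A multi-level estimator needs more than closeness of laws. It needs a variance bound under a coupling that can be simulated, and this is what Lemma \ref{lem:disc} provides.

Several of our tools are classical. Flows and rotations on Wiener space go back to \cite{Cruzeiro,UZ}, and we obtain ours from the superposition principle of \cite{AT}. The conditioning argument in Section \ref{sec:sub} is of the type used in stochastic sewing \cite{BDG}. Path splitting is a known remedy for irregular payoffs \cite{Giles,GH}. The lower bound uses the random sign method of \cite{Bakhvalov}.

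In Section \ref{sec:setting} we define the estimator, state the key Lemma \ref{lem:key} and deduce Theorem \ref{thm:main}. Section \ref{sec:analysis} proves that lemma, treating first the discretisation and then the subsampling. The appendices contain the technical proofs and the proof of Theorem \ref{thm:lower}.

\section{General setting for the estimator}\label{sec:setting}

We take $t/\lceil Lt\rceil$ as the unit of time, or $1/L$ if $t=\infty$. This multiplies $b$, $\sigma$, $\beta^2$ and $K$ by a number in $(0,1]$ that depends only on $L$ and $t$, and that is at least $1/(2L)$ when $t\ge1$. Next we rescale space by $\beta$, which divides $\sigma$, $\sqrt v$ and $\varepsilon$ by $\beta$. Assumptions \ref{as:main} are preserved. From now on, therefore,
\[
L=\beta=1,\qquad t\in\mathbb N\cup\{\infty\},\qquad v\ge1 .
\]
We refer to the two parts of Theorem \ref{thm:main} as cases i) and ii). In this section and in Section \ref{sec:keyproof}, constants may depend on $t$ in case i) and on $K$ in case ii). Elsewhere $C$ is an absolute constant, unless stated otherwise.

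Let $h=2^{-J}$ with an integer $J\ge1$, and let $t_k=kh$. Step $k$ uses a triple $(u_k,\xi_k,\xi_k')$, where $u_k$ is uniform on $[0,1)$ and $\xi_k,\xi'_k$ are copies of $\xi$. All these variables, $W$ and $Y_0$ are independent. With $s_k=t_k+u_kh$ and $X_0=Y_0$, set
\begin{equation}\label{eq:scheme}
\begin{split}
\hat X_k&=X_k+u_kh\,b(X_k,\xi'_k)+W_{s_k}-W_{t_k},\\
X_{k+1}&=X_k+h\,b(\hat X_k,\xi_k)+W_{t_{k+1}}-W_{t_k}.
\end{split}
\end{equation}
We also write $X(t_k)=X_k$.

The fine chain $X^\ff$ is \eqref{eq:scheme}. The coarse chains $X^-$ and $X^+$ follow the same recursion with step $2h$ and the same $W$. In their $k$-th step they use the triples with indices $2k$ and $2k+1$, respectively. Given an integer horizon $T$ and a power of two $\tau\in[2h,1/2]$, we run the three chains up to time $T-\tau$. From there we generate $1/\tau$ conditionally independent continuations of all three up to time $T$, and average
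\begin{equation}\label{eq:anti}
f(X^\ff(T))-\tfrac12\big(f(X^-(T))+f(X^+(T))\big)
\end{equation}
over these branches. We call the result $\Delta(h,\tau,T)$.

Put $D=2(d+\sigma^2)$, and let $n_0$ be the smallest power of two with
\begin{equation}\label{eq:n0}
n_0\ge\max\big\{n_*,\ \sigma^2/v,\ (d/v)^{1/3}\log(2d)\big\},
\end{equation}
where $n_*\ge2$ is a sufficiently large constant. The levels are given by
\[
h_\ell=\frac{2^{-\ell}}{n_0},\qquad
T_\ell=\begin{cases}t&\text{in case i)},\\ \min\{t,\lceil 2K^{-1}\log(2^\ell D)\rceil\}&\text{in case ii)}.\end{cases}
\]
Let $\Delta_0=f(X(T_0))$, computed with step $h_0$. For $\ell\ge1$ let $\Delta_\ell=\Delta(h_\ell,2^{-\lceil\ell/2\rceil},T_\ell)$, with one modification in case ii): the coarse chains start from $Y_0$ at time $T_\ell-T_{\ell-1}$ instead of time $0$. One sample of $\Delta_\ell$ costs at most $C_\ell:=11\,T_\ell/h_\ell$.

\begin{lemma}\label{lem:key}
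Let $\kappa=v+d/n_0^2$. There are constants $C,\delta>0$ such that, with
\[
q_\ell=\min\{1+\ell,\ \kappa^22^{-\delta\ell}\},\qquad V_\ell=Cv\,2^{-\ell}q_\ell,
\]
we have $\bV[\Delta_0]\le V_0$ and $\bE\Delta_\ell^2\le V_\ell$ for $\ell\ge1$. Moreover, $\sum_{\ell\ge0}\bE\Delta_\ell=(f,\pi_t)$.
\end{lemma}

The first entry of the minimum controls the coarse levels without any power of $d$. The second gives geometric decay after $O(\log 2\kappa)$ levels.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\ell_*\ge0$ be the smallest integer with $\sum_{\ell>\ell_*}\sqrt{V_\ell}\le\varepsilon/2$, and put
\[
\Sigma=\sum_{\ell\le\ell_*}\sqrt{V_\ell C_\ell},\qquad N_\ell=\Big\lceil2\varepsilon^{-2}\,\Sigma\sqrt{V_\ell/C_\ell}\Big\rceil .
\]
By Lemma \ref{lem:key} the bias is at most $\varepsilon/2$ and the variance is at most $\varepsilon^2/2$.

Since $q_{\ell+j}\le(1+j)q_\ell$, we have $\sum_{j\ge\ell}\sqrt{V_j}\le C\sqrt{V_\ell}$. The minimality of $\ell_*$ and the bound $\varepsilon^2\le v$ therefore give $\varepsilon^2\le CV_\ell$ for all $\ell\le\ell_*$. It follows that $1+\ell_*\le C\log(2v/\varepsilon^2)$ and that $\sum_{\ell\le\ell_*}C_\ell\le C\varepsilon^{-2}\Sigma^2$. Hence
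\[
\operatorname{cost}(\cA(f))\le C\varepsilon^{-2}\Sigma^2\le C\varepsilon^{-2}\,vn_0\Big(\sum_{\ell\le\ell_*}\sqrt{T_\ell q_\ell}\Big)^2,
\]
and $vn_0\le C\log(2d)\,\cR$ by \eqref{eq:n0}.

In case i) the last sum is at most $C\min\{1+\ell_*,\log2\kappa\}^{3/2}$. Since $\kappa\le v+d$, this proves the first bound. If $\sigma^2\ge\sqrt d$, then $\sigma^2/v\le n_0\le C\sigma^2$ and $\kappa\le v+v^2$, which proves the second. In case ii) we have $T_\ell\le C(\ell+\log D)$, so the sum is at most $C\log^2(D+\kappa)$.
\end{proof}

\section{Analysis of AMLMC}\label{sec:analysis}

Write $\zeta(x,\xi)=b(x,\xi)-a(x)$, so that $\|\zeta(x,\xi)-\zeta(y,\xi)\|_4\le2|x-y|$. We shall need to restart the diffusion from other initial laws. For this reason, in Sections \ref{sec:disc} and \ref{sec:sub} we let $D$ and $\sigma$ be any numbers such that
\begin{equation}\label{eq:H}
\max\{d,\|a(Y_0)\|_4^2\}\le D,\qquad \sup_{r\le T}\|\zeta(Y_r,\xi)\|_4\le\sigma,
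\end{equation}
where $T\ge1$ is an integer. The two error scales are
\[
\rho:=\sigma\sqrt h+\sqrt D\,h,\qquad \eta:=\sqrt D\,(Jh)^{3/2}.
\]

\subsection{The discretisation error}\label{sec:disc}

Let $\nu_k$ be the signed measure $h\delta_{s_k}-\mathrm{Leb}|_{[t_k,t_{k+1})}$. It has total mass zero, total variation $2h$, and mean zero with respect to $u_k$. The error $E_k=X_k-Y_{t_k}$ satisfies
\begin{equation}\label{eq:rec}
E_{k+1}-E_k=h\big(a(\hat X_k)-a(Y_{s_k})\big)+\int a(Y_s)\,\nu_k(ds)+h\,\zeta(\hat X_k,\xi_k).
\end{equation}
The following strong bounds are proved in Appendix \ref{app:basic}.

\begin{lemma}\label{lem:strong}
Under \eqref{eq:H}, for times in $[0,T]$,
\[
\|Y_s-Y_r\|_4\le C^T\sqrt{D|s-r|},\quad
\|E_k-E_j\|_4\le C^T\rho\sqrt{|t_k-t_j|},\quad
\|\hat X_k-Y_{s_k}-E_k\|_4\le C^T\rho\sqrt h .
\]
\end{lemma}

For $\phi:\bR^d\to\bR^d$, define the accumulated quadrature error
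\[
M^\phi_s=\sum_{k:\,t_{k+1}\le s}\int\phi(Y_r)\,\nu_k(dr).
\]
It has size $\sqrt D\,h$. The next lemma, proved in Appendix \ref{app:transport}, shows that most of it can be absorbed into a new Brownian motion.

\begin{lemma}\label{lem:transport}
Let $a$ be $1$-Lipschitz and let $\phi$ be $\Lambda$-Lipschitz, with $\Lambda\ge1$. Let $Y_0=x$ be deterministic and $D\ge\max\{d,|a(x)|^2\}$. On an extension of the probability space there is a Brownian motion $W^*$ such that
\[
\sup_{s\le1}\|W_s+M^\phi_s-W^*_s\|_2\le C\Lambda^2\eta .
\]
\end{lemma}

The algorithm has no access to $W^*$. Nevertheless, by applying the lemma in dimension $2d$ we can compare the chain with the diffusion driven by the same Brownian motion.

\begin{lemma}\label{lem:disc}
Under \eqref{eq:H} with $T=1$, every $1$-Lipschitz $g:\bR^d\to\bR$ satisfies
\[
\|g(X(1))-g(Y_1)\|_2\le C\big(\sigma\sqrt h+\eta+\eta^{1/3}\big).
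\]
\end{lemma}

\begin{proof}
For a bounded measurable path $\omega$, let $\Phi(\omega)$ solve $\Phi_s=Y_0+\int_0^sa(\Phi_r)\,dr+\omega_s$. Gronwall's lemma gives
\begin{equation}\label{eq:ito}
|\Phi_s(\omega)-\Phi_s(\omega')|\le|\omega_s-\omega'_s|+C\int_0^s|\omega_r-\omega'_r|\,dr,\qquad s\le1 .
\end{equation}
Put $M=M^a$ and $Z=\Phi(W+M)$. The summands of $M$ are martingale differences of norm at most $Ch\sqrt{Dh}$, so $\|Z_s-Y_s\|_2\le C\sqrt D\,h$.

We first compare $X$ with $Z$. For $F_k=X_k-Z_{t_k}$ we have
\[
F_{k+1}-F_k=h\big(a(\hat X_k)-a(Z_{s_k})\big)+\int\big(a(Z_s)-a(Y_s)\big)\nu_k(ds)+h\,\zeta(\hat X_k,\xi_k).
\]
On $[t_k,t_{k+1})$ the path $Z$ does not depend on $u_k$. Hence the last two terms are martingale differences, with norms at most $C\sqrt D\,h^2$ and $Ch(\sigma+\rho)$. On the same interval $Z-Y$ changes by at most $C\sqrt D\,h^2$ in $L^2$, so Lemma \ref{lem:strong} gives $\|\hat X_k-Z_{s_k}\|_2\le\|F_k\|_2+C\rho\sqrt h$. By Gronwall's lemma,
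\begin{equation}\label{eq:XZ}
\|X(1)-Z_1\|_2\le C\big(\sigma\sqrt h+\sqrt D\,h^{3/2}\big).
\end{equation}

It remains to show that $G=g\circ\Phi_1$ satisfies $\|G(W+M)-G(W)\|_2\le C(\eta+\eta^{1/3})$. By conditioning and Jensen's inequality we may assume that $Y_0$ is deterministic. Let $\widetilde W$ be an independent Brownian motion. For $\Lambda\ge1$ set
\[
\gamma=\sqrt{1-\Lambda^{-2}},\qquad W'=\gamma W+\Lambda^{-1}\widetilde W .
\]
For standard Gaussian vectors $z,z'$ with correlation $\gamma$, the Hermite expansion and the inequality $1-\gamma^k\le k(1-\gamma)$ give $\bE|\psi(z)-\psi(z')|^2\le2(1-\gamma)\bE|\nabla\psi(z)|^2$. By \eqref{eq:ito}, the value of $G$ at a piecewise linear interpolation of $W$ is a $C$-Lipschitz function of the normalised increments. Refining the interpolation, we obtain
\begin{equation}\label{eq:stab}
\|G(W)-G(W')\|_2\le C/\Lambda .
\end{equation}

Now apply Lemma \ref{lem:transport} in $\bR^{2d}$ to the Brownian motion $(W,\widetilde W)$, the drift $(y,\tilde y)\mapsto(a(y),0)$ and the $\Lambda$-Lipschitz map $\phi(y,\tilde y)=(a(y),-\gamma\Lambda a(y))$. We get a Brownian motion $(W^*,\widetilde W^*)$ that is within $C\Lambda^2\eta$ of $(W+M,\widetilde W-\gamma\Lambda M)$ in $L^2$ at every time. Since
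\[
W'=\gamma(W+M)+\Lambda^{-1}(\widetilde W-\gamma\Lambda M),
\]
the process $W''=\gamma W^*+\Lambda^{-1}\widetilde W^*$ is within $C\Lambda^2\eta$ of $W'$. Moreover, $(W^*,W'')$ has the same law as $(W,W')$. We compare the values of $G$ successively at
\[
W+M,\quad W^*,\quad W'',\quad W',\quad W,
\]
using \eqref{eq:ito} and \eqref{eq:stab} alternately. This gives $\|G(W+M)-G(W)\|_2\le C(\Lambda^2\eta+\Lambda^{-1})$. The choice $\Lambda=\max\{1,\eta^{-1/3}\}$ and \eqref{eq:XZ} finish the proof.
\end{proof}

Note that $(\eta^{1/3})^2=D^{1/3}Jh$. This variance, multiplied by the cost $1/h$ of a path, produces the factor $d^{1/3}$ in \eqref{eq:point}.

\subsection{The subsampling error}\label{sec:sub}

Let $P_s$ be the semigroup of \eqref{eq:sde}. We show in Appendix \ref{app:basic} that, for every $1$-Lipschitz scalar or vector-valued $\phi$ and $0<s\le1$,
\begin{equation}\label{eq:second}
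\Big|P_s\phi(x)-\frac{P_s\phi(x_-)+P_s\phi(x_+)}2\Big|\le C\Big|x-\frac{x_-+x_+}2\Big|+\frac C{\sqrt s}|x_+-x_-|^2 .
\end{equation}
This inequality replaces the Taylor expansions of $a$ and $f$ used in \cite{MSS}.

\begin{lemma}\label{lem:anti}
There is an absolute constant $C_0>1$ such that, under \eqref{eq:H},
\[
\|\Delta(h,\tau,T)\|_2\le C_0^T\big(\rho\sqrt\tau+\rho^2/\sqrt\tau+\sqrt D\,h\big).
\]
\end{lemma}

\begin{proof}
We work with the unbranched chains until the last step. Let $w_\ff=1$ and $w_\pm=-1/2$, and let $\underline s$ be the largest multiple of $2h$ not exceeding $s$. For $j\in\{\ff,-,+\}$ and $\phi\in\{a,f\}$ put
\[
E^j_s=X^j(\underline s)-Y_{\underline s},\qquad S_s=\sum_jw_jE^j_s,\qquad A^\phi_s=\sum_jw_j\,\phi(Y_s+E^j_s).
\]
Since $\sum_jw_j=0$, Lemma \ref{lem:strong} gives $\|A^\phi_s\|_2\le C^T\rho$. The quantity \eqref{eq:anti} equals $A^f_T$. Write $\varrho=\rho\sqrt\tau+\rho^2/\sqrt\tau+\sqrt D\,h$.

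\emph{Step 1: the data noise cancels.} We claim that, at multiples $r$ of $2h$,
\begin{equation}\label{eq:S}
\Big\|S_r-\int_0^rA^a_s\,ds\Big\|_2\le C^T(\rho\sqrt h+\sqrt D\,h).
\end{equation}
Sum \eqref{eq:rec} for each of the three chains. In the first term of \eqref{eq:rec}, replace $\hat X_k$ by $Y_{s_k}+E^j_{s_k}$. By Lemma \ref{lem:strong} the total error is at most $C^T\rho\sqrt h$. The resulting term differs from the integral of $a(Y_s+E^j_s)-a(Y_s)$ over the step by a martingale difference of norm at most $C^Th\rho$. These differences also sum to at most $C^T\rho\sqrt h$. The second terms of \eqref{eq:rec} sum to at most $C^T\sqrt D\,h$.

In the weighted sum of the third terms, each $\xi_i$ appears exactly twice, in the combination
\[
h\big(\zeta(\hat X^\ff_i,\xi_i)-\zeta(\hat X^\pm_{\lfloor i/2\rfloor},\xi_i)\big).
\]
Neither evaluation point depends on $\xi_i,\xi_{i+1},\dots$, and their distance in $L^2$ is at most $C^T(\rho+\sqrt{Dh})$. These terms are therefore martingale differences, and their sum has norm at most $C^T\sqrt h(\rho+\sqrt{Dh})$. This proves \eqref{eq:S}.

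\emph{Step 2: conditional means.} Let $\cF_r$ be generated by $Y_0$, by $W$ up to time $r$, and by the triples of the fine steps completed by time $r$. Let $r$ be a multiple of $\tau$ and let $s\in[r+\tau,r+2\tau]$, $s\le T$. Let $Y^j$ be the diffusion restarted from $X^j(r)$ at time $r$. Then
\[
\|Y_s+E^j_s-Y^j_s\|_2\le\|E^j_s-E^j_r\|_2+C\tau\|E^j_r\|_2\le C^T\rho\sqrt\tau .
\]
Since $\bE[\phi(Y^j_s)\mid\cF_r]=P_{s-r}\phi(X^j(r))$, inequality \eqref{eq:second} and the $L^4$ bound of Lemma \ref{lem:strong} yield
\begin{equation}\label{eq:cond}
\big\|\bE[A^\phi_s\mid\cF_r]\big\|_2\le C\|S_r\|_2+C^T\varrho .
\end{equation}

\emph{Step 3: fluctuations.} For $i\ge1$, consider the integral of $A^a_s-\bE[A^a_s\mid\cF_{(i-1)\tau}]$ over $[i\tau,(i+1)\tau]$. Its norm is at most $C^T\tau\rho$, and two such integrals are orthogonal when their indices differ by at least two. Their partial sums thus have norm at most $C^T\rho\sqrt\tau$. The integral of $A^a$ over $[0,\tau]$ obeys the same bound. By \eqref{eq:S} and \eqref{eq:cond},
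\[
\|S_{i\tau}\|_2\le C\tau\sum_{i'<i}\|S_{i'\tau}\|_2+C^T\varrho .
\]
Gronwall's lemma gives $\|S_{T-\tau}\|_2\le C^T\varrho$. Finally, the $1/\tau$ branches are conditionally independent, so
\[
\bE\Delta(h,\tau,T)^2\le\big\|\bE[A^f_T\mid\cF_{T-\tau}]\big\|_2^2+\tau\|A^f_T\|_2^2 .
\]
We conclude by \eqref{eq:cond} with $\phi=f$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:key}}\label{sec:keyproof}

We return to $D=2(d+\sigma^2)$, for which \eqref{eq:H} holds. In case i) we put $K=-1$. In both cases the flow of \eqref{eq:sde} over a time $s$ is then pathwise $e^{-Ks}$-Lipschitz.

We have $\sup_{r\le t}\|a(Y_r)\|_4\le C\sqrt D$. In case i) this follows from Lemma \ref{lem:strong}. In case ii) the drift has a zero $x^*$, with $K|x-x^*|\le|a(x)|\le|x-x^*|$. Comparison with the diffusion started at $x^*$ gives $\|Y_{i+1}-x^*\|_4\le e^{-K}\|Y_i-x^*\|_4+C\sqrt d$. Hence $\sup_r\|Y_r-x^*\|_4\le C\sqrt D$.

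\emph{Step 1: from one unit of time to many.} Let $h\le h_0$ and $\epsilon_i=\|X(i)-Y_i\|_4$. Let $Y^{(i)}$ be the diffusion restarted from $X(i)$ at time $i$. On $[i,i+1]$ it satisfies \eqref{eq:H} with $\sqrt D$ and $\sigma$ replaced by $C\sqrt D+\epsilon_i$ and $\sigma+C\epsilon_i$. Lemma \ref{lem:strong} gives
\[
\epsilon_{i+1}\le(e^{-K}+C\sqrt h)\,\epsilon_i+C\rho .
\]
If $n_*$ is large, it follows that $\epsilon_i\le C\rho\le C\sqrt D$ for all $i\le t$.

Let $T\le t$ be an integer and let $\Psi_i$ be the flow from time $i$ to time $T$. Then
\[
f(X(T))-f(Y_T)=\sum_{i<T}\Big(f\circ\Psi_{i+1}(X(i+1))-f\circ\Psi_{i+1}(Y^{(i)}_{i+1})\Big).
\]
The function $f\circ\Psi_{i+1}$ is $e^{-K(T-i-1)}$-Lipschitz and independent of both its arguments. We condition on it and apply Lemma \ref{lem:disc}. Since $\rho\sqrt h\le\sigma\sqrt h+\eta$, we get
\begin{equation}\label{eq:global}
\|f(X(T))-f(Y_T)\|_2^2\le C\big(\sigma^2h+\eta^2+\eta^{2/3}\big).
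\end{equation}

\emph{Step 2: the size of the parameters.} Let $J_0=\log_2n_0$. From \eqref{eq:n0} we obtain $d^{1/3}J_0/n_0\le Cv^{1/3}$, by considering $n_0\le2d$ and $n_0>2d$ separately. Also $\sigma^{2/3}J_0/n_0\le v^{1/3}J_0n_0^{-2/3}\le Cv^{1/3}$. For $h=h_\ell$ we have $J\le(1+\ell)J_0$, and so $\eta^{2/3}\le Cv^{1/3}(1+\ell)2^{-\ell}$. Therefore
\begin{equation}\label{eq:sizes}
\sigma^2h+\eta^2+\eta^{2/3}\le Cv(1+\ell)2^{-\ell},\qquad \rho^2\le C\kappa2^{-\ell},\qquad Dh^2\le C\kappa4^{-\ell}.
\end{equation}

Each coarse chain at level $\ell$ has the law of the fine chain at level $\ell-1$. Hence $\sum_{j\le\ell}\bE\Delta_j=\bE f(X(T_\ell))$, computed with step $h_\ell$. By \eqref{eq:global} this tends to $(f,\pi_t)$; for $t=\infty$ we also use that $(f,\pi_T)\to(f,\pi_\infty)$ by contractivity.

Likewise $\bV[\Delta_0]\le2\bV[f(Y_{T_0})]+Cv$. If $T_0=t$, this is at most $Cv$. Otherwise we are in case ii), and \eqref{eq:mart} gives $\bV[f(Y_{T_0})]\le(2K)^{-1}+Ce^{-2KT_0}D\le C$.

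\emph{Step 3: case i).} For $\ell\ge1$, inequality \eqref{eq:global} applied to the three chains, together with \eqref{eq:sizes}, gives $\bE\Delta_\ell^2\le Cv(1+\ell)2^{-\ell}$. Lemma \ref{lem:anti} and \eqref{eq:sizes} give $\|\Delta_\ell\|_2\le C\kappa2^{-3\ell/4}$. This proves the lemma with $\delta=1/2$.

\emph{Step 4: case ii).} Consider two copies of \eqref{eq:scheme} with the same Brownian motion and triples. Let $z_k$ and $\hat z_k$ be the differences of their iterates and of their intermediate points. Then $\|\hat z_k-z_k\|_2\le h\|z_k\|_2$, and so, for $n_*$ large,
\begin{equation}\label{eq:contr}
\|z_{k+1}\|_2^2\le\|z_k\|_2^2-2Kh\|\hat z_k\|_2^2+2h\|\hat z_k-z_k\|_2\|\hat z_k\|_2+h^2\|\hat z_k\|_2^2\le(1-Kh)\|z_k\|_2^2 .
\end{equation}
If $T_{\ell-1}<T_\ell$, starting the coarse chains at time $0$ therefore changes $\Delta_\ell$ in $L^2$ by at most $Ce^{-KT_{\ell-1}/2}\sqrt D\le C2^{-\ell}$. After this change, the bound $\bE\Delta_\ell^2\le Cv(1+\ell)2^{-\ell}$ follows as in Step 3.

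For the other bound, define $\delta'>0$ by $C_0^{\delta'}=2^{1/8}$ and let $T'=\min\{T_\ell,\lceil\delta'\ell\rceil\}$. Restart all three chains from $Y_{T_\ell-T'}$ at time $T_\ell-T'$. This has no effect if $T'=T_\ell$. Otherwise, by \eqref{eq:contr} and Step 1, it changes the level variable by at most $C\rho e^{-K\delta'\ell/2}$. Lemma \ref{lem:anti} applies to the restarted chains with horizon $T'$ and with $CD$ in place of $D$. Thus
\[
\|\Delta_\ell\|_2\le C2^{-\ell}+C\sqrt\kappa\,2^{-\ell/2}e^{-K\delta'\ell/2}+C\kappa\,2^{\ell/8-3\ell/4}\le C\kappa\,2^{-(1+\delta)\ell/2}
\]
for some $\delta=\delta(K)>0$. \qed

\section{Appendix: Bounds on the strong error and on the semigroup}\label{app:basic}

\begin{proof}[Proof of Lemma \ref{lem:strong}]
Gronwall's lemma gives $\|Y_s-Y_0\|_4\le C^T\sqrt D$. Hence $\|a(Y_s)\|_4\le C^T\sqrt D$, and the first bound follows. Next,
\[
\hat X_k-Y_{s_k}-E_k=u_kh\big(b(X_k,\xi_k')-b(Y_{t_k},\xi'_k)+\zeta(Y_{t_k},\xi'_k)\big)+\int_{t_k}^{s_k}\big(a(Y_{t_k})-a(Y_s)\big)ds,
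\]
which has $L^4$ norm at most $h\|E_k\|_4+C^T\rho\sqrt h$. The last two terms in \eqref{eq:rec} are centred given $Y_0$, $W$ and the earlier triples. Their $L^4$ norms are at most $C^Th\sqrt{Dh}$ and $h(\sigma+2\|\hat X_k-Y_{s_k}\|_4)$. For martingale differences $z_i$ in a Hilbert space, Burkholder's inequality gives $\|\sum z_i\|_4^2\le C\sum\|z_i\|_4^2$. Therefore
\[
\|E_k-E_j\|_4^2\le\sum_{i=j}^{k-1}h\big(CT\|E_i\|_4^2+C^T\rho^2\big).
\]
If $t_k-t_j\le1$, the factor $CT$ can be replaced by $C$. Applying Gronwall's lemma on successive unit intervals, we get $\|E_k\|_4\le C^T\rho$. Both remaining bounds follow.
\end{proof}

For a tensor $\Theta$ with three indices, let $\|\Theta\|_*$ be the largest Hilbert--Schmidt norm of a matrix obtained by contracting any one index with a unit vector. By duality, contracting any two indices with a matrix $A$ gives a vector of length at most $\|\Theta\|_*\|A\|_\HS$. We call a map \emph{regular} if it is smooth and all its derivatives of positive order are bounded. For regular $a$ and $\phi$, It\^o's formula gives
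\begin{equation}\label{eq:mart}
\phi(Y_s)=P_s\phi(Y_0)+\int_0^s\nabla P_{s-r}\phi(Y_r)\,dW_r .
\end{equation}
The variance bounds that we deduced from \eqref{eq:mart} extend to Lipschitz maps by mollification.

\begin{lemma}\label{lem:semi}
Let $a$ and $\phi:\bR^d\to\bR^{d'}$ be regular and $1$-Lipschitz. For $0<s\le1$,
\[
\|\nabla P_s\phi\|_\op\le C,\qquad\|\nabla^2P_s\phi\|_*\le Cs^{-1/2},\qquad|\partial_sP_s\phi(x)|\le C\big(\sqrt{d/s}+|a(x)|\big).
\]
\end{lemma}

\begin{proof}
The flow is $e^s$-Lipschitz, which gives the first bound. For a bounded regular scalar function $\psi$ it also gives $|\nabla P_s\psi(x)|\le e^r\,\bE_x|\nabla P_{s-r}\psi(Y_r)|$. By \eqref{eq:mart} and the It\^o isometry, $|\nabla P_s\psi|^2\le Cs^{-1}P_s(\psi^2)$. Summing over components, we obtain for vector-valued $\psi$ that
\begin{equation}\label{eq:revP}
\|\nabla P_s\psi\|_\HS\le Cs^{-1/2}\sup|\psi| .
\end{equation}
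Differentiating the backward Kolmogorov equation shows that the Jacobian matrix $Q_s=\nabla P_s\phi$ satisfies
\[
Q_s=P_s(\nabla\phi)+\int_0^sP_{s-r}(Q_r\nabla a)\,dr .
\]
The matrices $\nabla\phi$ and $Q_r\nabla a$ have operator norm at most $C$. Multiply the identity by a fixed unit vector on the left or on the right, and apply \eqref{eq:revP}. This bounds two of the three contractions of $\nabla^2P_s\phi$ by $Cs^{-1/2}$. The third follows from the symmetry of second derivatives.

Finally, $\partial_sP_s\phi=\frac12\Delta P_s\phi+Q_sa$, and $|\Delta P_s\phi|\le\sqrt d\,\|\nabla^2P_s\phi\|_*$.
\end{proof}

The first two bounds and Taylor's formula give \eqref{eq:second} for regular $a$ and $\phi$. The general case follows by mollification.

\section{Appendix: Proof of Lemma \ref{lem:transport}}\label{app:transport}

For each step we construct a vector field on Wiener space that preserves the Wiener measure and almost reproduces the quadrature error of that step. We then follow these fields one after another. We use the stationary case of the superposition principle.

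\begin{theorem}[{\cite[Theorem 7.1]{AT}}]\label{thm:super}
Let $\mu$ be a Borel probability measure on $\bR^{\mathbb N}$ and let $\cV$ be a Borel vector field with $\mu$-integrable coordinates. Suppose that $\int\sum_i\cV_i\,\partial_iF\,d\mu=0$ for every $C^1_b$ function $F$ of finitely many coordinates. Then there is a process $(\omega^\lambda)_{\lambda\in[0,1]}$ such that every $\omega^\lambda$ has law $\mu$ and, coordinatewise, $\omega^\lambda=\omega^0+\int_0^\lambda\cV(\omega^{\lambda'})\,d\lambda'$.
\end{theorem}

If $\Lambda\sqrt h>1$, the choice $W^*=W$ works, because $\|M^\phi_s\|_2\le C\Lambda\sqrt D\,h$. So we assume $\Lambda\sqrt h\le1$. Mollification changes $M^\phi$ by a uniformly small amount, so we also assume that $a$ and $\phi$ are regular.

We extend $W$ to $[0,3]$ and regard $Y=\Phi(W)$ as a function on the space $\Omega$ of continuous paths on $[0,3]$ that start at $0$. Here $(\cF_r)$ is the Brownian filtration. In Steps 1--4 we fix $k$ and the value of $u_k$, and all bounds are uniform in both. We write
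\[
\theta=t_{k+1},\qquad\nu=\nu_k,\qquad y=\int\phi(Y_s)\,\nu(ds),\qquad\alpha=\Lambda\sqrt D\,h^2,\qquad\tau_i=2^ih\quad(0\le i\le J).
\]

\paragraph{Step 1: decomposition of the error by scales.} Let $p_0=\theta$ and $p_{i+1}=\max\{\theta-\tau_i,0\}$, so that $p_1=t_k$ and $p_{J+1}=0$. The interval $I_i=[p_{i+1},p_i]$ has length at most $\tau_i$. Put $y^{(0)}=y$ and
\[
y^{(i)}=\bE[y\mid\cF_{p_i}]=\int P_{s-p_i}\phi(Y_{p_i})\,\nu(ds)\quad(1\le i\le J+1),\qquad z_i=y^{(i)}-y^{(i+1)}.
\]
Then $y=\bE y+\sum_{i=0}^Jz_i$. By \eqref{eq:mart},
\[
z_i=\int_{I_i}\Gamma_r\,dW_r,\qquad\Gamma_r=\int_{(r,\theta]}\nabla P_{s-r}\phi(Y_r)\,\nu(ds),\qquad\|\Gamma_r\|_\op\le C\Lambda h .
\]
We claim that
\begin{equation}\label{eq:z}
\|z_i\|_2\le C\alpha\tau_i^{-1/2},\qquad|\bE y|\le C\alpha\theta^{-1/2},\qquad\Big\|\int_{I_i}\|\Gamma_r\|_\HS\,dr\Big\|_2\le C\alpha .
\end{equation}
Indeed, $\|z_i\|_2\le\|y^{(i)}\|_2\le\|y\|_2\le C\alpha h^{-1/2}$, which settles $i\le1$. If $p_i=0$, then $z_i=0$. If $i\ge2$ and $p_i>0$, then $s-p_i\ge\tau_i/4$ on the support of $\nu$. Since $\nu$ has mass zero, the time derivative bound of Lemma \ref{lem:semi} gives
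\[
|y^{(i)}|\le C\Lambda h^2\big(\sqrt{d/\tau_i}+|a(Y_{p_i})|\big).
\]
This proves the first bound. The second follows in the same way, because either $k=0$ or $t_k\ge\theta/2$. The third follows from the first by the Cauchy--Schwarz inequality and the It\^o isometry.

\paragraph{Step 2: a divergence-free field.} The intervals $[\theta+\tau_i,\theta+2\tau_i]$, $0\le i\le J$, lie in $[\theta,3]$ and do not overlap. Let $R_i$ be the continuous function that equals $0$ before the $i$-th interval, equals $1$ after it, and is linear on it. Define
\[
G_i=\frac{W_{\theta+2\tau_i}-W_{\theta+\tau_i}}{\tau_i},\qquad A_i(s)=\int_{I_i\cap[0,s]}\Gamma_r^{\top}dr,\qquad B_i=B_{i-1}^\top+A_i(\theta),\quad B_{-1}=0 .
\]
The matrices $A_i(s)$ and $B_i$ are $\cF_\theta$-measurable. The vectors $G_i\sim\mathcal N(0,\tau_i^{-1}I)$ are independent of each other and of $\cF_\theta$. For $s\in[0,3]$ set
\begin{equation}\label{eq:V}
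\cV(s)=\sum_{i=0}^J\Big(R_i(s)z_i-A_i(s)G_i\Big)+\sum_{i=0}^{J-1}\Big(R_{i+1}(s)B_iG_i-R_i(s)B_i^\top G_{i+1}\Big).
\end{equation}
Each bracket is an infinitesimal rotation. A bracket of the first kind adds $z_i$ to the future of the path and compensates in the past. The brackets of the second kind pass the compensation on to longer intervals, where it is smaller.

Let $F$ be a $C^1_b$ function of finitely many values of $W$, and let $\partial_\psi F$ denote its derivative in the direction of a path $\psi$. Gaussian integration by parts states that $\bE\,\partial_\psi F=\bE[F\int\langle\dot\psi_r,dW_r\rangle]$ when $\dot\psi$ is adapted and square integrable. The formula also applies when $\dot\psi$ is supported in an interval and becomes adapted after conditioning on the increments of $W$ beyond that interval.

For both $R_iz_i$ and $A_iG_i$, the stochastic integral in this formula equals $\langle z_i,G_i\rangle$. For both $R_{i+1}B_iG_i$ and $R_iB_i^\top G_{i+1}$, it equals $\langle B_iG_i,G_{i+1}\rangle$. Consequently
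\begin{equation}\label{eq:div}
\bE\,\partial_\cV F=0 .
\end{equation}

\paragraph{Step 3: the field almost reproduces the error.} Collecting the coefficients of $G_i$, with $R_{-1}=0$, we get
\[
\cV(s)=\sum_{i=0}^J\big(R_i(s)z_i+H_i(s)G_i\big),\qquad H_i(s)=-A_i(s)-R_{i-1}(s)B_{i-1}^\top+1_{\{i<J\}}R_{i+1}(s)B_i .
\]
Each $H_i(s)$ has the form
\begin{equation}\label{eq:Hform}
H_i(s)=\int_{p_{i+1}}^\theta\big(c_r\Gamma_r+c'_r\Gamma_r^\top\big)\,dr
\end{equation}
with deterministic scalars satisfying $|c_r|+|c'_r|\le3$. By Step 1,
\begin{equation}\label{eq:Hb}
\|H_i(s)\|_\op\le C\Lambda h\tau_i,\qquad\bE\|H_i(s)\|_\HS^2\le C(i+1)^2\alpha^2 .
\end{equation}
Both $H_i(s)$ and $R_i(s)-1_{\{s\ge\theta\}}$ vanish when $|s-\theta|>4\tau_i$. For $H_i$ with $i<J$ and $s>\theta+4\tau_i$, this is exactly the recursion defining $B_i$. For $i=J$ the condition is void, since $\tau_J=1$.

Let $\cE(s)=\cV(s)-1_{\{s\ge\theta\}}\,y$. The variables $z_i$ and $H_j(s)G_j$ are centred and mutually orthogonal, and $\bE|H_i(s)G_i|^2=\tau_i^{-1}\bE\|H_i(s)\|_\HS^2$. From \eqref{eq:z} and \eqref{eq:Hb} we obtain
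\begin{equation}\label{eq:VE}
\|\cV(s)\|_2\le\frac{C\alpha}{\sqrt h},\qquad\bE|\cE(s)|^2\le C\alpha^2\Big(\frac1\theta+J^2\sum_{i=0}^J\frac{1_{\{|s-\theta|\le4\tau_i\}}}{\tau_i}\Big).
\end{equation}

\paragraph{Step 4: the field changes little along itself.} Since $a$ and $\phi$ are regular, the explicit formulas for $y^{(i)}$ and $\Gamma_r$ show that each $\cV(s)$ is a $C^1$ function on $\Omega$. We claim that
\begin{equation}\label{eq:acc}
\|\partial_\cV\cV(s)\|_2\le CJ\Lambda\alpha\sqrt h .
\end{equation}
The derivative $Y'_r=\partial_\cV Y_r$ solves $Y'_r=\cV(r)+\int_0^r\nabla a(Y_s)Y'_s\,ds$. Hence $\|Y'_r\|_2\le C\alpha/\sqrt h$. For each $i$ there are three terms to estimate. By Lemma \ref{lem:semi}, \eqref{eq:Hb} and \eqref{eq:VE}, two of them satisfy
\[
\|\partial_\cV z_i\|_2\le C\Lambda h\sup_{r\le\theta}\|Y'_r\|_2\le C\Lambda\alpha\sqrt h,\qquad
\|H_i(s)\,\partial_\cV G_i\|_2\le C\Lambda h\sup_{r\le3}\|\cV(r)\|_2\le C\Lambda\alpha\sqrt h .
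\]

The third term is $(\partial_\cV H_i(s))G_i$. The matrix $\partial_\cV\Gamma_r$ is the contraction with $Y'_r$ of the $\cF_\theta$-measurable tensor $\Theta=\int_{(r,\theta]}\nabla^2P_{s'-r}\phi(Y_r)\,\nu(ds')$. Lemma \ref{lem:semi} gives
\[
\|\Theta\|_*\le m_r:=C\Lambda\int_{(r,\theta]}(s'-r)^{-1/2}\,|\nu|(ds'),\qquad\int_{p_{i+1}}^\theta m_r\,dr\le C\Lambda h\sqrt{\tau_i}.
\]
For $r\le\theta$ we have $\cV(r)=-\sum_jA_j(r)G_j$. Thus $Y'_r=Ng$, where $N$ is an $\cF_\theta$-measurable matrix and $g=(\sqrt{\tau_j}\,G_j)_j$ is a standard Gaussian vector independent of $\cF_\theta$. In particular $\bE\|N\|_\HS^2=\|Y'_r\|_2^2$. Moreover, $\sqrt{\tau_i}\,G_i=\Pi g$ for a coordinate projection $\Pi$.

The components of $\sqrt{\tau_i}\,(\partial_\cV\Gamma_r)G_i$ are therefore quadratic forms $\langle Ng,\Theta_p\Pi g\rangle$, where the $\Theta_p$ are the slices of $\Theta$ along one index. The same holds with $\Gamma_r^\top$ in place of $\Gamma_r$. Conditionally on $\cF_\theta$, the second moments of these components sum to at most
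\[
\sum_p\langle\Theta_p,N\Pi^\top\rangle_\HS^2+2\sum_p\|N^\top\Theta_p\Pi\|_\HS^2\le3\|\Theta\|_*^2\|N\|_\HS^2 .
\]
In the first sum we contracted two indices of $\Theta$ with $N\Pi^\top$. In the second we contracted one index with each column of $N$. By \eqref{eq:Hform},
\[
\|(\partial_\cV H_i(s))G_i\|_2\le C\tau_i^{-1/2}\int_{p_{i+1}}^\theta m_r\|Y'_r\|_2\,dr\le C\Lambda\alpha\sqrt h .
\]
Summing over $i$ proves \eqref{eq:acc}.

\paragraph{Step 5: following the fields.} We now display the arguments and write $\cV_k(\omega,u)$, $\cE_k(\omega,u)$ and $y_k(\omega,u)$. All three are linear in $\nu_k$. For fixed $\omega$ they therefore have mean zero when $u$ is uniform.

Apply Theorem \ref{thm:super} to the joint law of a uniform variable $u$ and an independent Brownian path $\omega$. The coordinates are $u$, which has velocity zero, and the values of $\omega$ at rational times, which have velocity $\cV_k$. We set the field to zero outside the Borel set of sequences that come from continuous paths. The hypothesis of the theorem is \eqref{eq:div}.

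Since $\bE\sup_s|\cV_k(s)|<\infty$, the resulting integral equation holds almost surely in $\Omega$. Every $(\omega^\lambda,u)$ has the same law, so the chain rule and \eqref{eq:acc} give
\[
\omega^1=\omega^0+\cV_k(\omega^0,u)+\mathcal D_k,\qquad\sup_s\|\mathcal D_k(s)\|_2\le CJ\Lambda\alpha\sqrt h .
\]

Let $n=1/h$ and $W^0=W$. Given $(W^k,u_k)$, draw $W^{k+1}$ from the conditional law of $\omega^1$ given $(\omega^0,u)$, using fresh randomness. By induction, each $W^k$ is a Brownian motion, and $u_k$ is independent of $\mathcal G_k=\sigma(W^0,\dots,W^k,u_0,\dots,u_{k-1})$. The variables $\cV_k(W^k,u_k)(s)$ are martingale differences for $(\mathcal G_k)$. By \eqref{eq:VE} and the assumption $\Lambda\sqrt h\le1$,
\begin{equation}\label{eq:Wk}
\sup_{k,s}\|W^k_s-W_s\|_2\le\frac{C\alpha}h+\frac{CJ\Lambda\alpha}{\sqrt h}\le\frac{CJ\alpha}h .
\end{equation}

Put $W^*=W^n$. For $s\le1$,
\[
W^*_s-W_s-M^\phi_s=\sum_k\mathcal D_k(s)+\sum_k\cE_k(W^k,u_k)(s)+\sum_{k:\,t_{k+1}\le s}\big(y_k(W^k,u_k)-y_k(W,u_k)\big).
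\]
The first sum has norm at most $CJ\Lambda\alpha/\sqrt h$. The other two are sums of martingale differences for $(\mathcal G_k)$.

At most $9\tau_i/h$ indices $k$ satisfy $|s-t_{k+1}|\le4\tau_i$, and $\sum_kt_{k+1}^{-1}\le CJ/h$. By \eqref{eq:VE} the second sum has norm at most $CJ^{3/2}\alpha/\sqrt h$. By \eqref{eq:ito} and \eqref{eq:Wk}, each term of the third sum has norm at most $CJ\Lambda\alpha$, so that sum has norm at most $CJ\Lambda\alpha/\sqrt h$. Since $J^{3/2}\alpha/\sqrt h=\Lambda\eta$, the lemma follows. \qed

\section{Appendix: Proof of Theorem \ref{thm:lower}}

By scaling we take $\beta=1$. Consider a family of problems with a common $\pi_0$, indexed by signs $(\epsilon_i)_{i\in\mathcal I}$ with $|\mathcal I|\ge2N$, such that
\begin{enumerate}[i)]
\item each evaluation depends on at most one sign, whose index is determined by the query;
\item $(f,\pi_1)=\sum_i\mu_i\epsilon_i$, with all $\mu_i\ge\mu$;
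\item Assumptions \ref{as:main} hold for a fraction at least $31/32$ of the sign choices.
\end{enumerate}
Draw the signs uniformly, and at each evaluation reveal the relevant sign. Given the random seed of the algorithm and all it has seen, at least $|\mathcal I|/2$ signs are still independent and uniform. Their contribution $S$ to the target is symmetric, with $\bE S^2\ge\mu^2|\mathcal I|/2$ and $\bE S^4\le3(\bE S^2)^2$. By symmetry and the Paley--Zygmund inequality, the squared error is at least $\mu^2|\mathcal I|/8$ with probability at least $3/32$. By iii), some admissible problem has
\begin{equation}\label{eq:signs}
\operatorname{MSE}^2\ge\mu^2|\mathcal I|/128 .
\end{equation}
We apply this to three families. Let $e_1$ be the first basis vector.

\emph{The term $\sigma^2$.} Take $Y_0=0$, $f(x)=x_1$, and $2N$ data points with $b(x,i)=-x+\frac12\sigma\epsilon_ie_1$. Then $\mu=(1-e^{-1})\sigma/(4N)$, and \eqref{eq:signs} gives $c\sigma^2/N$.

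\emph{The term $v$.} Let $R=\sqrt v+\sqrt{2d}$. Take $b=0$, and let $Y_0$ be uniform on $2N$ points $z_i$ at mutual distances greater than $2R$. Put $f(x)=\sum_i\epsilon_i\min\{\sqrt v,(R-|x-z_i|)_+\}$. Since $\mathbb P(|W_1|\le\sqrt{2d})\ge1/2$, we may take $\mu=\sqrt v/(4N)$, and \eqref{eq:signs} gives $cv/N$.

\emph{The term $(v^2d)^{1/3}$.} We may assume $d\ge4$ and $v\le d$, as otherwise this term is at most $Cv$. The idea is that the distance travelled by a high-dimensional Brownian motion acts as a clock running at speed $\sqrt d$.

Write $x=(x_1,x')\in\bR\times\bR^{d-1}$, $W=(W^1,W')$ and $r_*=\sqrt{d-3}/4$. Divide $[r_*,2r_*]$ into $n$ equal intervals, and let $\phi_i$ be the tent function with slopes $\pm1$ supported on the $i$-th of them. The Green function of $W'$ and Newton's theorem give
\[
g_i(x'):=\bE\int_0^\infty\phi_i(|x'+W'_s|)\,ds=\frac2{d-3}\int_0^\infty r\,\phi_i(r)\min\{1,r/|x'|\}^{d-3}\,dr .
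\]
Hence $c\sqrt d/n^2\le g_i(0)\le C\sqrt d/n^2$ and $g_i(x')\le g_i(0)\min\{1,2r_*/|x'|\}$. Since $\bE|W'_1|^{-2}=1/(d-3)$,
\begin{equation}\label{eq:occ}
\bE\int_0^1\phi_i(|W'_s|)\,ds=g_i(0)-\bE g_i(W'_1)\ge g_i(0)/2 .
\end{equation}

Let $M=\lceil2N/n\rceil$, and choose $z_1,\dots,z_M\in\bR^{d-1}$ at mutual distances at least $5Mr_*$. Let $Y_0$ be uniform on the points $(0,z_j)$, let $f(x)=x_1$, and put
\[
b(x,\xi)=a(x)=e_1\sum_{j\le M}\sum_{i\le n}\epsilon_{ji}\,\phi_i(|x'-z_j|).
\]
At each point at most one summand is non-zero. The drift is $1$-Lipschitz and $a(Y_0)=0$. We have
\[
f(Y_1)=W^1_1+\sum_{j,i}\epsilon_{ji}O_{ji},\qquad O_{ji}=\int_0^1\phi_i(|Y'_0+W'_s-z_j|)\,ds,
\]
where $Y_0'$ denotes the last $d-1$ coordinates of $Y_0$. By \eqref{eq:occ}, $\bE O_{ji}\ge c\sqrt d/(Mn^2)$. By the Markov property,
\[
\bE O_{ji}^2\le2g_i(0)\,\bE g_i(Y'_0-z_j)\le4g_i(0)^2/M .
\]
The average of $\bE(\sum_{j,i}\epsilon_{ji}O_{ji})^2$ over the signs is therefore at most $Cd/n^3$. Choose $n=\lceil C'(d/v)^{1/3}\rceil$, with $C'$ so large that this is at most $v/64$. By Markov's inequality, $\bV[f(Y_1)]\le1+v/2\le v$ for a fraction at least $31/32$ of the sign choices. Now \eqref{eq:signs} gives
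\[
\operatorname{MSE}^2\ge\frac{cd}{Mn^3}\ge\frac{cv}M\ge c\min\Big\{v,\frac{(v^2d)^{1/3}}N\Big\}.
\]
The largest of the three bounds is at least $c\min\{v,\cR/N\}$. \qed

\begin{thebibliography}{99}
\bibitem{AT} L.~Ambrosio and D.~Trevisan. Well-posedness of Lagrangian flows and continuity equations in metric measure spaces. \emph{Anal. PDE} 7, 2014.
\bibitem{Bakhvalov} N.~S. Bakhvalov. On the approximate calculation of multiple integrals. 1959. English translation in \emph{J. Complexity} 31, 2015.
\bibitem{BDG} O.~Butkovsky, K.~Dareiotis and M.~Gerencs\'er. Approximation of SDEs: a stochastic sewing approach. \emph{Probab. Theory Related Fields} 181, 2021.
\bibitem{CLPW} N.~K. Chada, B.~Leimkuhler, D.~Paulin and P.~A. Whalley. Unbiased kinetic Langevin Monte Carlo with inexact gradients. arXiv:2311.05025.
\bibitem{CCDR} F.~Chen, S.~Chewi, C.~Daskalakis and A.~Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.
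\bibitem{CCLZ} F.~Chen, S.~Chewi, J.~Lu and M.~S. Zhang. Sharp dimensional analysis of midpoint methods for Langevin sampling. arXiv:2610.06308.
\bibitem{Cruzeiro} A.~B. Cruzeiro. \'Equations diff\'erentielles sur l'espace de Wiener et formules de Cameron--Martin non-lin\'eaires. \emph{J. Funct. Anal.} 54, 1983.
\bibitem{Giles} M.~B. Giles. Multilevel Monte Carlo methods. \emph{Acta Numer.} 24, 2015.
\bibitem{GH} M.~B. Giles and A.-L. Haji-Ali. Multilevel path branching for digital options. \emph{Ann. Appl. Probab.} 34, 2024.
\bibitem{GMSVZ} M.~B. Giles, M.~B. Majka, \L.~Szpruch, S.~J. Vollmer and K.~C. Zygalakis. Multi-level Monte Carlo methods for the approximation of invariant measures of stochastic differential equations. \emph{Stat. Comput.} 30, 2020.
\bibitem{GS} M.~B. Giles and \L.~Szpruch. Antithetic multilevel Monte Carlo estimation for multi-dimensional SDEs without L\'evy area simulation. \emph{Ann. Appl. Probab.} 24, 2014.
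\bibitem{Guo} W.~Guo, B.~Yuan, Y.~He, J.~Liang, M.~Tao and Y.~Chen. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442.
\bibitem{KN} S.~Kandasamy and D.~Nagaraj. The Poisson midpoint method for Langevin dynamics: provably efficient discretization for diffusion models. \emph{NeurIPS}, 2024.
\bibitem{KW} R.~Kruse and Y.~Wu. A randomized Milstein method for stochastic differential equations with non-differentiable drift coefficients. \emph{Discrete Contin. Dyn. Syst. Ser. B} 24, 2019.
\bibitem{MNSWZ} M.~B. Majka, T.~Nagapetyan, \L.~Szpruch, Y.~Wu and D.~Zhuang. On the computational cost of stochastic gradient Langevin dynamics. arXiv:2609.17750.
\bibitem{MSS} M.~B. Majka, M.~Sabate-Vidales and \L.~Szpruch. Multi-index antithetic stochastic gradient algorithm. arXiv:2006.06102.
\bibitem{OpenAI} OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.
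\bibitem{SL} R.~Shen and Y.~T. Lee. The randomized midpoint method for log-concave sampling. \emph{NeurIPS}, 2019.
\bibitem{SN} R.~Srinivasan and D.~Nagaraj. Poisson midpoint method for log concave sampling: beyond the strong error lower bounds. arXiv:2506.07614.
\bibitem{UZ} A.~S. \"Ust\"unel and M.~Zakai. Random rotations of the Wiener path. \emph{Probab. Theory Related Fields} 103, 1995.
\bibitem{XR} Y.~Xiong and V.~Rao. Wasserstein bounds for Euler and randomized midpoint Langevin sampling with noisy gradients. arXiv:2610.37858.
\bibitem{Zhai} A.~Zhai. A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. \emph{Probab. Theory Related Fields} 170, 2018.
\end{thebibliography}

\end{document}
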